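# A short convergence proof for an inexact restoration derivative-free filter method

Claude

*Autonomous unpublished manuscript*

**Abstract** Echebest, Schuverdt and Vignau proved that an infinite run of their derivative-free filter method has a quasi-stationary accumulation point. We give a self-contained proof that consists of one elementary lemma on the filter and one first-order expansion. It assumes that the iterates stay in a compact set, that the functions are continuously differentiable, and that the errors in the derivative estimates tend to zero. It covers their trust-region procedure, run as in their analysis without a fixed cutoff on the radius, and every other procedure that satisfies their optimality step condition. For the trust-region procedure, neither the filter slack nor the square-root decrease estimate is needed. Lipschitz continuity of the derivatives is never used.

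**Keywords** Derivative-free · Filter methods · Inexact restoration · Global convergence

**Mathematics Subject Classification** 65K05 · 90C30 · 90C56

## 1 Introduction

We consider the equality constrained problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1}$$

in which $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are of class $C^1$ and only their values can be computed. The Jacobian of $c$ is written $J_c$, and infeasibility is measured by $h(x)=\|c(x)\|$.

Inexact restoration methods [8] alternate a step that lowers $h$ with a tangential step that lowers $f$. Gonzaga, Karas and Vanti [6] coupled the two steps through the filter of Fletcher and Leyffer [4]. Echebest, Schuverdt and Vignau [1] replaced all derivatives in that method by interpolation estimates, obtaining the Derivative-Free Filter algorithm (DFF). Their main result [1, Theorem 1] says that, under compactness, smoothness and model accuracy hypotheses, an infinite run has a quasi-stationary accumulation point. This is a feasible limit of a subsequence along which the estimated projected gradient tends to zero.

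The proof in [1] follows [6]. It introduces the filter slack $H_k$ and shows by second-order estimates that the tangential step lowers $f$ by a multiple of $\sqrt{H_k}$ near a feasible point that is not quasi-stationary (Lemmas 3–5). The estimate is then transferred to the whole iteration (Lemma 6). Lemmas 7 and 8 and the final argument are taken over from [6]. Later treatments [2,9,10] also rest on an efficiency estimate for the step, which must then be verified for each procedure.

A second line of analysis is that of Fletcher, Leyffer and Toint [5] and of Wächter and Biegler [11], the latter recently adapted in [12]. It concerns other algorithms and also uses second-order remainders. It examines the steps separately according to whether the filter is enlarged finitely or infinitely often. The streamlined proof in [7] replaces the filter by a funnel, and so does not apply to DFF.

In this paper we prove the theorem of [1] by working with the single quantity

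$$s_k=\max\{h(x^k),\ f(x^k)-f(x^{k+1})\}.$$

The filter rules alone give a subsequence on which $s_k\to0$ and the filter does not dominate the pair $(f(x^k),s_k)$. Suppose that the estimated projected gradient stayed away from zero on this subsequence. Then a tangential step of length comparable to $s_k$ would be acceptable, and the iteration would lower $f$ by more than $s_k$. This contradicts the definition of $s_k$.

Several ingredients are known. The distinction between finitely and infinitely many filter updates, and the way it yields feasibility, are standard [3,5,6]. Exhibiting an interval of acceptable radii that halving cannot skip is a device of [5]. The closest idea is in [11], where a step of the order of the infeasibility is shown to pass the filter because it improves both $f$ and $h$. Our contribution is the scale $s_k$ together with Lemma 1, which merges the two cases before any step is examined. Only one trial point then has to be analyzed, and only to first order.

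Section 2 states the algorithm and the hypotheses, and Section 3 describes the two phases. The convergence proofs are in Section 4 and use no result from the literature on filters. Section 5 contains the conclusions.

**Notation.**

- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.
- $f_k=f(x^k)$ and $h_k=h(x^k)$.
- A pair $(a,b)$ *dominates* $(a',b')$ if $a\le a'$ and $b\le b'$. It *forbids* a point $x$ if it dominates $(f(x),h(x))$. A set of pairs forbids $x$ if one of its members does.

## 2 Derivative-Free Filter Algorithm

Iteration $k$ passes from $x^k$ to a restored point $z^k$ and then to $x^{k+1}$. It uses estimates $g_k$ of $\nabla f(z^k)$ and $A_k$ of $J_c(z^k)$. As in [1], the convergence statements concern runs that generate an infinite sequence $\{x^k\}$.

**General hypotheses:**

- **(A1)** All $x^k$ and $z^k$ lie in a compact set $X$.
- **(A2)** $f$ and $c$ are of class $C^1$ on an open set containing $X$.
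- **(A3)** $\|g_k-\nabla f(z^k)\|\to0$ and $\|A_k-J_c(z^k)\|\to0$.

These follow from hypotheses (H1), (H2) and (H4) of [1], respectively. Indeed, (H4) bounds the two errors by constant multiples of the interpolation radii. DFF keeps those radii at most $\delta_k$ and $\beta\delta_k$, for a prescribed sequence $\delta_k\to0$. We use nothing else about the construction of $g_k$ and $A_k$, and we do not assume the Lipschitz hypothesis (H3) of [1].

Let $d_k$ be the orthogonal projection of $-g_k$ onto $\ker A_k$. Then

$$A_kd_k=0,\qquad g_k^Td_k=-\|d_k\|^2. \tag{2}$$

This is the direction $d_c$ of [1]. The models of iteration $k$ are affine, so they give the same direction at $x^k$ as at $z^k$. A point $\bar x$ is a *quasi-stationary accumulation point* if $h(\bar x)=0$ and, along some subsequence, $x^k\to\bar x$ and $d_k\to0$.

**Algorithm 1.** *DFF* [1, Algorithm 1].

Given $x^0\in\mathbb R^n$, $\alpha\in(0,1)$, $\beta>0$ and $F_0=\emptyset$, perform the following steps for $k=0,1,\dots$

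*Step 1.* Put $p_k=(f_k-\alpha h_k,\ (1-\alpha)h_k)$ and $\overline F_k=F_k\cup\{p_k\}$.

*Step 2 (Restoration).* If $h_k=0$, put $z^k=x^k$. Otherwise find $z^k$, not forbidden by $\overline F_k$, with $h(z^k)<(1-\alpha)h_k$ and $\|z^k-x^k\|\le\beta h_k$. Stop if this fails.

*Step 3 (Optimization).* Compute $g_k$, $A_k$ and $d_k$. Stop if $h_k=0$ and both $\|d_k\|$ and the interpolation radii are below given tolerances. Otherwise find $x^{k+1}\in z^k+\ker A_k$, not forbidden by $\overline F_k$, with $f(x^{k+1})\le f(z^k)$. If $z^k=x^k$ and no such point is found, repeat this step with smaller interpolation radii.

*Step 4 (Filter update).* If $f_{k+1}<f_k$, put $F_{k+1}=F_k$. Otherwise put $F_{k+1}=\overline F_k$ and call $k$ an *$h$-iteration*.

When Step 3 is repeated, $g_k$, $A_k$ and $d_k$ refer to its last pass. We record three immediate consequences of the rules.

**Fact 1.** $F_k$ does not forbid $x^k$. This holds because $F_0=\emptyset$ and $F_k\subset\overline F_{k-1}$.

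**Fact 2.** Suppose that $l=k+1$, or that $l>k$ and $k$ is an $h$-iteration. Then $p_k$ does not forbid $x^l$, by Step 3 in the first case and by Fact 1 in the second. Equivalently,

$$\alpha h_k<\max\{f_k-f_l,\ h_k-h_l\}. \tag{3}$$

**Fact 3.** If $h_k=0$, then $f_{k+1}<f_k$ by (3). Hence every pair that enters the filter in Step 4 has a positive second coordinate.

## 3 Internal algorithms

### 3.1 Restoration phase

Any procedure that carries out Step 2 is allowed, including the quasi-Newton method used in [1]. We need only the inequalities

$$h(z^k)\le(1-\alpha)h_k,\qquad \|z^k-x^k\|\le\beta h_k, \tag{4}$$

which also hold when $h_k=0$.

### 3.2 Optimization phase

The procedure of [1] minimizes the linear model of $f$ over the points of $z^k+\ker A_k$ within distance $t$ of $z^k$. If $d_k\ne0$, the minimizer is $z^k+tu_k$ with $u_k=d_k/\|d_k\|$. By (2), the predicted reduction is $t\|d_k\|$.

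**Algorithm 2.** *Tangential step* [1, Algorithm 3].

The constants $\eta\in(0,1)$ and $\Delta_{\min}>0$ are fixed. The initial radius $\Delta\ge\Delta_{\min}$ may vary from call to call.

If $d_k\neq0$, try $t=\Delta,\Delta/2,\Delta/4,\dots$ in turn. Take as $x^{k+1}$ the first point $z^k+tu_k$ that is not forbidden by $\overline F_k$ and satisfies

$$f(z^k+tu_k)<f(z^k)-\eta t\|d_k\|. \tag{5}$$

If $d_k=0$ or no radius qualifies, put $x^{k+1}=z^k$ when $z^k\ne x^k$, and report failure otherwise.

*Remark 1* The pseudocode in [1] also abandons the search once $t\|d_k\|\le tol$, for a fixed $tol>0$ (equal to $10^{-16}$ in the experiments). The analysis in [1, proof of Lemma 5] lets the halving continue until a point is accepted, and we do the same.

A fixed cutoff cannot be allowed in general. Take $f(x)=\sigma x_1$ and $c(x)=x_2$ on $\mathbb R^2$, with $\sigma=tol/\Delta_{\min}$, $\Delta=\Delta_{\min}$, $\alpha<1/2\le\beta$ and $x^0=(0,1)$. Step 2 permits $z^k=x^k/2$ at every iteration. Interpolation is exact, so $d_k=(-\sigma,0)$, the cutoff acts at once, and $x^{k+1}=z^k$. The run is infinite and bounded, yet $\|d_k\|=\sigma$ for all $k$. Remark 2 gives positive cutoffs that do preserve convergence.

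The theory in [1] also admits any other procedure for Step 3 that satisfies the following condition, whose label we keep. It involves the filter slack

$$H_k=\min\big(\{1\}\cup\{b:(a,b)\in F_k,\ a\le f_k\}\big).$$

**(C2)** For each feasible $\bar x\in X$ that is not quasi-stationary, there are $M>0$ and a neighborhood $V$ of $\bar x$ such that $f(z^k)-f_{k+1}\ge M\sqrt{H_k}$ whenever $x^k\in V$.

We state (C2) only in order to cover those other procedures. It is neither assumed nor derived for Algorithm 2.

## 4 Convergence Results

Recall that $s_k=\max\{h_k,\ f_k-f_{k+1}\}$. By Fact 3, $s_k>0$ for every $k$.

**Lemma 1** *For any infinite run of Algorithm 1 satisfying (A1) and (A2), there is an infinite set $\mathcal K\subset\mathbb N$ such that $s_k\to0$ along $\mathcal K$ and, for $k\in\mathcal K$, no pair in $F_k$ dominates $(f_k,s_k)$.*

*Proof.* The sequence $(f_k,h_k)$ is bounded.

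Suppose that there are infinitely many $h$-iterations. Choose $\mathcal K$ among them so that $(f_k,h_k)$ converges along $\mathcal K$. Inequality (3), with $l$ the successor of $k$ in $\mathcal K$, gives $h_k\to0$ along $\mathcal K$. At an $h$-iteration $s_k=h_k$, so $s_k\to0$ along $\mathcal K$, and the second assertion is Fact 1.

Suppose that there are finitely many. Then $f_k$ is eventually decreasing, so $f_k-f_{k+1}\to0$. Choose $\mathcal K$ along which $h_k$ tends to $\liminf_j h_j$. Then $\limsup_{k\in\mathcal K}(h_k-h_{k+1})\le0$, and (3) with $l=k+1$ gives $h_k\to0$ along $\mathcal K$. Thus $s_k\to0$ along $\mathcal K$. The filter is eventually a fixed finite set, and its second coordinates are positive by Fact 3. After finitely many indices are removed from $\mathcal K$, they all exceed $s_k$. □

**Theorem 1** *Consider an infinite run of Algorithm 1 satisfying (A1)–(A3). Suppose that Step 3 is carried out either*

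*(a) by Algorithm 2, or*

*(b) by any procedure for which (C2) holds.*

*Then $\{x^k\}$ has a quasi-stationary accumulation point.*

*Proof.* Take $\mathcal K$ from Lemma 1 and pass to a subsequence so that $x^k\to\bar x$. From now on, all limits are taken along $\mathcal K$ and all inequalities are meant for large $k\in\mathcal K$.

Since $h_k\le s_k\to0$, the point $\bar x$ is feasible. By (4), $\|z^k-x^k\|\le\beta s_k$, so $z^k\to\bar x$. Let $L$ be a Lipschitz constant of the $C^1$ function $f$ near $\bar x$, and put $N=L\beta+1$. Then

$$f(z^k)-Ns_k\ \le\ f_k-s_k\ \le\ f_{k+1}, \tag{6}$$

where the second inequality comes from the definition of $s_k$. Assume, for a contradiction, that $\bar x$ is not quasi-stationary.

(a) There is $\varepsilon>0$ with $\|d_k\|\ge\varepsilon$. The radii $\Delta,\Delta/2,\dots$ start at or above $\Delta_{\min}$, and $0<s_k\to0$. Hence one of them, say $t_k$, satisfies

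$$Ns_k\le\eta\varepsilon t_k\le 2Ns_k. \tag{7}$$

Put $y^k=z^k+t_ku_k$. The segments $[z^k,y^k]$ shrink to $\bar x$. By (A2) and (A3), $\nabla f-g_k$ and $J_c-A_k$ therefore tend to zero uniformly on them. Integrating along the segments and using (2), we get

$$f(y^k)=f(z^k)-t_k\|d_k\|+o(t_k),\qquad c(y^k)=c(z^k)+o(t_k).$$

Since $(1-\eta)\|d_k\|\ge(1-\eta)\varepsilon>0$, these expansions together with (4), (6) and (7) give

$$f(y^k)<f(z^k)-\eta t_k\|d_k\|\le f(z^k)-Ns_k\le f_k-s_k,$$

$$h(y^k)\le(1-\alpha)s_k+o(s_k)\le s_k.$$

In particular, $t_k$ passes the test (5). The pair $p_k$ does not forbid $y^k$, because $f(y^k)<f_k-s_k\le f_k-\alpha h_k$. No pair in $F_k$ forbids $y^k$, because such a pair would dominate $(f_k,s_k)$. Algorithm 2 therefore accepts some radius $t\ge t_k$. By (5) and (7),

$$f_{k+1}<f(z^k)-\eta t\|d_k\|\le f(z^k)-Ns_k,$$

which contradicts (6).

(b) Lemma 1 gives $H_k\ge s_k$ as soon as $s_k\le1$. By (C2) and (6),

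$$M\sqrt{s_k}\le f(z^k)-f_{k+1}\le Ns_k.$$

This is impossible, since $0<s_k\to0$. □

*Remark 2* Part (a) remains true if the search is abandoned once $t\|d_k\|\le\tau_k$, provided that $0<\tau_k\to0$ and that $\tau_k\le h_k$ whenever $h_k>0$. Every search is then finite. To see that convergence is preserved, redefine $s_k=\max\{h_k,\ f_k-f_{k+1},\ \tau_k\}$. By Fact 3 we still have $s_k=h_k$ at $h$-iterations, so the proofs of Lemma 1 and of (6) are unchanged. By (7), every radius $t\ge t_k$ satisfies $t\|d_k\|\ge Ns_k/\eta>\tau_k$. The cutoff thus excludes none of these radii, and the same contradiction follows.

### 4.1 Convergence to a Karush-Kuhn-Tucker point

For completeness we also derive [1, Theorem 2] under the present hypotheses.

**Theorem 2** *Consider an infinite run of Algorithm 1 satisfying (A1)–(A3), and let $\bar x$ be a quasi-stationary accumulation point at which $J_c(\bar x)$ has full row rank. Then $\bar x$ is a Karush-Kuhn-Tucker point of (1).*

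*Proof.* Take a subsequence with $x^k\to\bar x$ and $d_k\to0$. Since $\bar x$ is feasible, (4) gives $z^k\to\bar x$ along it. Hence $g_k\to\nabla f(\bar x)$ and $A_k\to J_c(\bar x)$. For large $k$ in the subsequence, $A_k$ has full row rank, and the formula for the projection onto $\ker A_k$ reads

$$-d_k=g_k+A_k^T\mu_k,\qquad \mu_k=-(A_kA_k^T)^{-1}A_kg_k.$$

The vectors $\mu_k$ converge to some $\mu$, and in the limit $\nabla f(\bar x)+J_c(\bar x)^T\mu=0$. □

## 5 Conclusions

Lemma 1 and the analysis of one trial point replace Lemmas 3–8 of [1] and the arguments imported there from [6]. The conclusion is the same, both for the trust-region procedure without a fixed cutoff and for any procedure satisfying (C2).

The proof also shows that two requirements of [1] are unnecessary for this conclusion. Once the derivative estimates are asymptotically exact, the derivatives need only be continuous. In addition, the interpolation radius for the constraints need not be tied to the infeasibility or to the filter slack, because (A3) imposes no rate. As in [1], the theorem provides one quasi-stationary accumulation point and makes no claim about the others.
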